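# ASYMPTOTICALLY OPTIMAL EMPIRICAL BAYES ESTIMATION WITH MONOTONE RISK FOR DISCRETE EXPONENTIAL FAMILIES WITH POSITIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_\theta(X=x)=h(x)\beta(\theta)\theta^x$, where $h(x)>0$ for $x=0,1,2,\dots$, and let $T\ge 0$ be any estimator of $\theta$ with finite risk function under quadratic loss. We look for empirical Bayes estimators $\delta_0=T,\delta_1,\delta_2,\dots$ with two properties. The risk must be nonincreasing in the number of historical observations, under every exchangeable law of the parameters. It must also tend to the Bayes risk, under every prior for which $T$ has finite Bayes risk. We prove that such a sequence exists if and only if $T$, applied coordinatewise, is inadmissible in some dimension. The unbiased estimator meets this condition whenever its risk is finite. In the Poisson case, sequences which start from $X$ and have nonincreasing risk attain the minimax order of the regret for bounded and for subexponential priors. Under a bound on the second moment they attain it up to logarithmic factors.

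## § 1. Introduction and Summary

We work with the family

$$P_\theta(X=x)=h(x)\beta(\theta)\theta^x,\qquad h(x)>0,\quad x=0,1,2,\dots,\tag{1}$$

where $\theta$ ranges over the nonempty interval $\Theta=\{\theta>0:\sum h(x)\theta^x<\infty\}$. It includes the Poisson and negative binomial distributions and, after a shift, the logarithmic distribution. The loss is always quadratic. Put $W(x)=h(x)/h(x+1)$ and $W(-1)=0$. The unbiased estimator of $\theta$ is $T_0(x)=W(x-1)$, which equals $x$ in the Poisson case.

Let $X_1,\dots,X_n$ be the historical observations and $X$ the present one. Given their parameters $\theta_1,\dots,\theta_n,\theta$, they are independent with laws (1). If the parameters have joint law $\pi$, an empirical Bayes (EB) estimator $\delta_n=\delta_n(X_1,\dots,X_n;X)$ has risk $R_\pi(\delta_n)=E(\delta_n-\theta)^2$.

When the parameters are independent with common prior $G$, we write $R_G(\delta_n)$. The marginal law of $X$ is then denoted by $f_G$, and the Bayes estimator is

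$$\delta_G(x)=W(x)f_G(x+1)/f_G(x).\tag{2}$$

Its risk is $R_G$, and $R_G(\delta_n)-R_G$ is the *regret* of $\delta_n$. A sequence is *asymptotically optimal* (a.o.) under a family of priors if its regret tends to zero for each of them.

We call a sequence *monotone* if

$$R_\pi(\delta_{n+1})\le R_\pi(\delta_n)\quad\text{for all }n\ge0\text{ and all exchangeable laws }\pi\text{ of }(\theta_1,\dots,\theta_{n+1},\theta).\tag{3}$$

This covers every prior $G$, and also every fixed parameter vector taken in random order. The purpose of this paper is to decide when a monotone a.o. sequence can start from a prescribed estimator.

We first recall the earlier work. Robbins [2] introduced the estimator

$$\hat\delta(x)=W(x)\,\frac{N(x+1)}{1+N(x)},\tag{4}$$

where $N(x)$ is the number of historical observations equal to $x$. Chen [1] proved that a small modification of (4) is a.o., for every family (1), under

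$$\mathscr F=\Big\{G:\int\theta^2dG<\infty\Big\}.$$

His proof bounds the risk uniformly in $n$ and then applies dominated convergence. For the Poisson distribution the minimax regret is now known to have the following orders.

* For priors on a bounded interval it is $n^{-1}(\log n/\log\log n)^2$, and for subexponential priors it is $n^{-1}\log^3n$. Both are attained by (4). See Brown, Greenshtein and Ritov [3] and Polyanskiy and Wu [4, Theorem 2].
* Under a bound on the second moment it is $n^{-2/5}$ up to powers of $\log n$. See Shen and Wu [5, Theorems 3 and 4].

These papers allow an atom at $\theta=0$, which does not affect the rates. Other rate-optimal estimators are studied in [6] and [7].

Such results do not guarantee that the historical data do no harm. For example, take the Poisson case with $n$ fixed and $G$ concentrated at a large $\theta$. Then (4) is usually zero, so its risk is at least about $\theta^2$, while the risk of $X$ is $\theta$.

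A guarantee is provided by the theory which began with Stein [8]. Peng [9], Hudson [10] and Hwang [11] found estimators for discrete families which improve on $T_0$ at every parameter vector. These use prescribed forms of shrinkage and do not aim at the Bayes risk of an arbitrary prior. For normal means, Zhang [12] combined asymptotic optimality with asymptotic minimaxity, and Ignatiadis and Kankanala [13] combined it with admissibility.

Monotonicity in $n$ has been studied in learning theory. Devroye, Györfi and Lugosi [14] asked for a consistent classifier with nonincreasing error. Pestov [15] constructed one, and Bousquet et al. [16] showed how to make any classifier monotone at a cost $O(\sqrt{\log n/n})$. In that problem the loss is bounded, the labels are observed, the data are independent, and the initial rule is not prescribed.

To our knowledge, the following two questions have not been answered for the family (1).

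1. For which estimators $T$ is there an a.o. procedure that is never worse than $T$?
2. Can the risk decrease monotonically from that of $T$ to the Bayes risk, and can it do so at the optimal rate?

Let $T=T(X)\ge0$ have finite risk at each $\theta\in\Theta$, and put

$$\mathscr F_T=\{G:R_G(T)<\infty\}.$$

For bounded $T$ this is $\mathscr F$. For $T=X$ in the Poisson case it is the larger family of priors with finite mean. Write $T^{(d)}=(T(X_1),\dots,T(X_d))$, regarded as an estimator of $(\theta_1,\dots,\theta_d)\in\Theta^d$ under the sum of the squared errors.

**Theorem 1.** *For every family (1) and every such $T$, the following are equivalent.*

(a) *$T^{(d)}$ is inadmissible for some $d\ge1$.*

(b) *For every $N$ there is an admissible, permutation equivariant estimator of $(\theta_1,\dots,\theta_N)$ whose risk nowhere exceeds that of $T^{(N)}$, and the last coordinates of these estimators form an a.o. sequence under $\mathscr F_T$.*

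(c) *There is a monotone sequence of nonrandomized EB estimators with $\delta_0=T$ which is a.o. under $\mathscr F_T$.*

Thus any improvement of Stein's type, however small, can be extended to full asymptotic optimality with no increase of risk at any step.

**Theorem 2.** *In every family (1) in which $T_0$ has finite risk, (a), (b) and (c) hold for $T=T_0$. In every family (1) there is a monotone sequence which is a.o. under $\mathscr F$.*

The verification of (a) for $T_0$ is essentially known [9, 11, 17]. We include a short proof.

**Theorem 3.** *In the Poisson case there are monotone sequences with $\delta_0=X$ whose regret is, respectively,*

(i) *$O\big(n^{-1}(\log n/\log\log n)^2\big)$ uniformly over the priors on $(0,a]$, for every $a$;*

(ii) *$O(n^{-1}\log^3n)$ uniformly over the priors with $G([t,\infty))\le2e^{-t/a}$ for all $t>0$, where $a$ is given;*

(iii) *$O(n^{-2/5}\log^cn)$, for some $c$, uniformly over the priors with $\int\theta^2dG\le a$, where $a$ is given.*

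*The sequences in (i) and (ii) are also a.o. for every prior with finite mean. All three rates are also attained by the coordinates of admissible equivariant estimators whose risk nowhere exceeds that of $(X_1,\dots,X_N)$.*

By the lower bounds quoted above, (i) and (ii) are the best possible orders even without monotonicity, and (iii) is best possible up to logarithmic factors.

From [16] we borrow the plan of testing new rules on blocks of geometrically growing size, while a decreasing noise term absorbs the errors of the tests. Two new difficulties arise here. First, the noise must be paid for by the Stein improvement, which may be arbitrarily small. We therefore make the probability of leaving the initial rule at most a known multiple of that improvement. Second, testing at high confidence at every stage would spoil rate (i). We therefore use one stringent test, which gains enough to pay for the errors of all later, lenient tests.

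These are existence results. The constants are large, and the estimators in (c) depend on the order of the historical observations.

Section 2 proves Theorems 1, 2 and 3(i), (ii). Section 3 proves Theorem 3(iii) and discusses the case in which (a) fails.

## § 2. Proof of the Theorems

A *rule* is a real function on $\{0,1,2,\dots\}$. Since $\theta P_\theta(X=x)=W(x)P_\theta(X=x+1)$, every bounded rule $g$ satisfies the familiar identity

$$E_\theta[\theta g(X)]=E_\theta[W(X-1)g(X-1)].\tag{5}$$

For two rules $\varphi,\psi$ which differ at finitely many points, put

$$D_{\varphi\psi}(x)=\varphi^2(x)-\psi^2(x)-2W(x-1)[\varphi(x-1)-\psi(x-1)].$$

By (5),

$$E_\theta(\varphi(X)-\theta)^2=E_\theta(\psi(X)-\theta)^2+E_\theta D_{\varphi\psi}(X).\tag{6}$$

When a prior $G$ with $R_G<\infty$ is fixed, we write $f=f_G$ and

$$\rho(\varphi)=\sum_xf(x)(\varphi(x)-\delta_G(x))^2=R_G(\varphi)-R_G.$$

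The following lemma supplies our tests. Its first part is a symmetrization argument with a quadratic offset, in the spirit of [18].

**Lemma 1.** *Let $\lambda>0$ and $L\ge0$, and let $Z_1,\dots,Z_{2m}$ be random variables with $\lambda|Z_i|\le1/25$. Put*

$$U=\sum_{i=1}^m(\lambda Z_i+5\lambda^2Z_i^2),\qquad \mathcal A=\{U\le-L\}.$$

*If the $Z_i$ are exchangeable, then*

$$E[Z_{2m}1_{\mathcal A}]\le\frac{e^{-L}}{\lambda m}.\tag{7}$$

*If they are independent and identically distributed, then*

$$(-EZ_1-7\lambda EZ_1^2)\,P(\mathcal A^c)\le\frac{L+1}{\lambda m}.\tag{8}$$

*Proof.* Let $|a|,|b|\le1/25$, and put $t_1=b-a-5a^2$ and $t_2=a-b-5b^2$. Then $t_1^2\le(|b|+1.2|a|)^2\le2.44(a^2+b^2)$, and the same bound holds for $t_2^2$. As $e^t\le1+t+t^2$ for $|t|\le1$, we get $(e^{t_1}+e^{t_2})/2\le1$.

Put $V=\lambda\sum_{i>m}Z_i$. Averaging over the $2^m$ ways of interchanging $Z_i$ with $Z_{m+i}$ gives $Ee^{V-U}\le1$. Hence

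$$\lambda m\,E[Z_{2m}1_{\mathcal A}]=E[V1_{\mathcal A}]\le Ee^{V-U-L}\le e^{-L},$$

which is (7).

For (8), put $y=\lambda m(-EZ_1-7\lambda EZ_1^2)$. Since $e^{a+5a^2}\le1+a+7a^2$, we have $Ee^U\le e^{-y}$. Thus $P(\mathcal A^c)\le\min(1,e^{L-y})$, and $y\min(1,e^{L-y})\le L+1$. ∎

We say that $\varphi$ *beats* $\psi$ on a block of $m$ observations, with parameters $(\lambda,L,s)$, if $\mathcal A$ occurs when $Z_1,\dots,Z_m$ are the values of $D_{\varphi\psi}+s$ on that block.

**The initial rule.** Assume (a), and let $(S_1,\dots,S_d)$ dominate $T^{(d)}$. Present the $d$ observations $X_1,\dots,X_{d-1},X$ to this estimator in each of the $d!$ orders. Average the resulting estimates of $\theta$ and take the positive part. Call the result $S(X_1,\dots,X_{d-1};X)$.

By Jensen's inequality, $R_\pi(S)\le R_\pi(T)$ for every exchangeable $\pi$, with strict inequality for some $\pi$. In particular $S$ is not identically $T$. Put

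$$\psi_0=\frac{S+T}2,\qquad \kappa(x_1,\dots,x_d)=\min\Big\{1,\ \tfrac14\big(S(x_1,\dots,x_{d-1};x_d)-T(x_d)\big)^2\Big\}.$$

Then $\kappa\not\equiv0$, and the parallelogram identity gives

$$R_\pi(\psi_0)+E\kappa(X_1,\dots,X_{d-1},X)\le R_\pi(T).\tag{9}$$

We regard $\psi_0$ as a nonnegative rule which depends on $X_1,\dots,X_{d-1}$.

**The construction.** Stage 0 uses $X_1,\dots,X_{d+2}$. We call $(X_{d+1},X_{d+2})$ its *pair*, and put

$$J=\kappa(X_1,\dots,X_d)\,1\{X_{d+1}\ne X_{d+2}\},\qquad I_0=0.$$

At stage $k\ge1$ we always write $m=2^k$. This stage uses the next $5m$ observations. They are divided into $m$ *pairs*, a *training block* of size $m$, and two *test blocks* of size $m$.

The stage requires constants $\lambda_k'\ge\lambda_k>0$ and two *candidate* rules $\varphi_k',\varphi_k$. The candidates are computed from $X_1,\dots,X_{d-1}$ and the training block, and each differs from $\psi_0$ at finitely many points. They will be specified later. For now we assume only that

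$$\sigma_k:=\sum_{j\ge k}\frac1{\lambda_j2^j}<\infty,\qquad \lambda_k'\big(|D_{\varphi_k'\psi_0}|+1\big)\le\frac1{25},\qquad\lambda_k|D_{\varphi_k\psi}|\le\frac1{25},\tag{10}$$

where $\psi$ is $\psi_0$ or any candidate of a stage $j\le k$.

Call stage $k$ *open* if the following three conditions hold:

* $\sigma_k\le1$;
* one of its pairs has unequal members;
* $\kappa\ge1/m$ at some $d$-tuple of observations, with distinct indices, from its training block.

The stage has two steps.

*Step 1.* Suppose that $I_{k-1}=0$, that the stage is open, and that $\varphi_k'$ beats $\psi_0$ on the first test block with parameters $(\lambda_k',(d+3)\log m,\sigma_k)$. Then put $I_k=1$ and $\psi_k'=\varphi_k'$. In all other cases put $I_k=I_{k-1}$ and $\psi_k'=\psi_{k-1}$.

*Step 2.* If $I_k=1$ and $\varphi_k$ beats $\psi_k'$ on the second test block with parameters $(\lambda_k,0,0)$, put $\psi_k=\varphi_k$. Otherwise put $\psi_k=\psi_k'$.

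Thus $\psi_k=\psi_0$ as long as $I_k=0$.

Let $\varepsilon_k$ be the sign of the difference within the first unequal pair of stages $0,\dots,k$, with $\varepsilon_k=0$ if there is no such pair. Put $N_0=d+2$. For $k\ge1$, let $N_k$ be $2^k$ plus the number of observations used in stages $0,\dots,k$. Define $\delta_n=T(X)$ for $n<N_0$, and

$$\delta_n=\psi_k(X)+\varepsilon_k\big(\sigma_{k+1}I_k+2^{-k}J\big)^{1/2},\qquad N_k\le n<N_{k+1}.\tag{11}$$

In this range $n$ has the same order as $m$.

**Lemma 2.** *Under (a) and (10), the sequence (11) is monotone.*

*Proof.* Every exchangeable law is a mixture of random orderings of fixed vectors, so we may take $\pi$ to be such an ordering. All risks below are then finite.

Interchanging the members of every pair preserves the joint law. It changes the sign of $\varepsilon_k$ and leaves $\psi_k,I_k,J,X,\theta$ unchanged. Also $\varepsilon_k^2=1$ whenever the square root in (11) is positive. Writing $\gamma=EJ$, we see that the risk of (11) is

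$$\Phi_k=R_\pi(\psi_k)+\sigma_{k+1}P(I_k=1)+2^{-k}\gamma.\tag{12}$$

By (9) and exchangeability, $\Phi_0\le R_\pi(T)$. It remains to prove $\Phi_k\le\Phi_{k-1}$ when there are $N_k$ historical observations.

At that time $m$ historical observations are still unused. Condition on the observations of the earlier stages, and on the pairs and the training block of stage $k$. The first test block, $m-1$ of the unused observations, and $X$ then form an exchangeable sequence of length $2m$.

Apply (6) given the parameters and the historical data, and then apply (7). At an open stage $1/(\lambda_k'm)\le\sigma_k\le1$. We obtain

$$R_\pi(\psi_k')-R_\pi(\psi_{k-1})+\sigma_kP(I_{k-1}=0,\ I_k=1)\le m^{-d-3}P(\text{stage }k\text{ is open}).\tag{13}$$

Fix a $d$-tuple of indices from the training block and one of the pairs. By exchangeability and Markov's inequality, the probability that $\kappa\ge1/m$ at this tuple and that this pair is unequal is at most $m\gamma$. There are at most $m^{d+1}$ such choices. So the right side of (13) is at most $\gamma/m=2^{-k}\gamma$.

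Now condition also on the first test block, and apply (6) and (7) to the second. This gives

$$R_\pi(\psi_k)-R_\pi(\psi_k')\le\frac{P(I_k=1)}{\lambda_km}=(\sigma_k-\sigma_{k+1})P(I_k=1).\tag{14}$$

Adding (13) and (14) yields $\Phi_k\le\Phi_{k-1}$. ∎

Next we bound the regret under a prior $G\in\mathscr F_T$. By (9), $E\rho(\psi_0)\le R_G(T)<\infty$. Introduce the following probabilities:

* $q_k$, the probability that stage $k$ is not open;
* $p_k'$, the conditional probability that $\varphi_k'$ fails to beat $\psi_0$ on the first test block;
* $p_k$, the conditional probability that $\varphi_k$ fails to beat $\psi_k'$ on the second test block.

In the last two we condition on all observations preceding the block, and it is immaterial whether the test is actually used.

If $I_k=1$, then either $\psi_k=\varphi_k$, or the second test failed and $\psi_k=\psi_k'$. If $I_k=0$, then $\psi_k=\psi_0$, and either the stage is not open or the first test failed. Whether the stage is open is independent of $\psi_0$. Since $2^{-k}\le\sigma_k$, formula (12) gives, for $N_k\le n<N_{k+1}$ and $k\ge1$,

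$$R_G(\delta_n)-R_G\le E\rho(\varphi_k)+E[\rho(\psi_k')p_k]+E[\rho(\psi_0)p_k']+R_G(T)q_k+2\sigma_k.\tag{15}$$

**The candidates.** For $B\ge1$ let

$$K_B=\{x:\max(x,W(x),\psi_0(x))\le B\}.$$

Let $\mathscr C_B$ be the class of rules which take values in $[0,B]$ on $K_B$ and equal $\psi_0$ elsewhere. These classes contain $\psi_0$ and increase with $B$.

**Lemma 3.** *Let $\varphi,\psi\in\mathscr C_B$, $0\le s\le1$ and $\lambda=1/(1500B^2)$. Then $|D_{\varphi\psi}|\le3B^2$. Under a prior $G$ with $R_G(\psi_0)<\infty$, the probability $p$ that $\varphi$ fails to beat $\psi$ on $m$ independent observations, with parameters $(\lambda,L,s)$, satisfies*

$$\big(\rho(\psi)-3\rho(\varphi)-4s\big)\,p\le3000B^2(L+1)/m.\tag{16}$$

*Proof.* The function $g=\varphi-\psi$ vanishes off $K_B$, and $\varphi,\psi,|g|,W\le B$ on $K_B$. This gives the first assertion.

Put $r=\rho(\varphi)+\rho(\psi)$. Both $\sum fg^2$ and $\sum f|g||\delta_G-\varphi|$ are at most $2r$. On $K_B$ we have $\delta_G\le B+|\delta_G-\varphi|$. Hence, by (2),

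$$E[W^2(X-1)g^2(X-1)]=\sum fW\delta_Gg^2\le B^2\sum f\big(g^2+|g||\delta_G-\varphi|\big)\le4B^2r.$$

Therefore $ED_{\varphi\psi}^2(X)\le8B^2\cdot2r+8\cdot4B^2r=48B^2r$.

For $Z=D_{\varphi\psi}(X)+s$ it follows that $7\lambda EZ^2\le r/2+s$. By (6), $EZ=\rho(\varphi)-\rho(\psi)+s$. Now (8) gives (16). ∎

Let $\hat\delta$ be the rule (4) computed from the training block. Let $[\hat\delta]_B\in\mathscr C_B$ equal $\min(\hat\delta,B)$ on $K_B$. Put

$$t(B)=\sum_{x\notin K_B\ \text{or}\ \delta_G(x)>B}f(x)(\psi_0(x)-\delta_G(x))^2.$$

On $K_B$ we have $(\delta_G-B)_+\le|\delta_G-\psi_0|$ and $([\hat\delta]_B-\delta_G)^2\le(\hat\delta-\delta_G)^2+(\delta_G-B)_+^2$. Hence

$$\rho([\hat\delta]_B)\le\rho(\hat\delta)+t(B).\tag{17}$$

We also need a bound which does not involve $\rho(\hat\delta)$:

$$E\rho([\hat\delta]_B)\le20B^3m^{-1/2}+2Et(B).\tag{18}$$

To prove it, fix $x\in K_B$ and write

$$\hat a=\frac{1+N(x)}m,\quad\hat b=\frac{N(x+1)}m,\quad\hat u=\min(\hat\delta(x),B),\quad u=\min(\delta_G(x),B).$$

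Then $\hat a\hat u=\min(W(x)\hat b,B\hat a)$ and $f(x)u=\min(W(x)f(x+1),Bf(x))$. Consequently

$$f(x)|\hat u-u|\le B|\hat b-f(x+1)|+2B|\hat a-f(x)|.$$

Given $\psi_0$, the expectation of $f(x)(\hat u-u)^2$ is therefore at most $5B^2m^{-1/2}$. The set $K_B$ has at most $2B$ points, and $(\hat u-\delta_G)^2\le2(\hat u-u)^2+2(\delta_G-B)_+^2$. This proves (18).

Now take nondecreasing sequences with

$$1\le A_k\le B_k,\qquad A_k\to\infty,\qquad B_k=O(2^{k/8}),\tag{19}$$

and put

$$\varphi_k'=[\hat\delta]_{A_k},\quad\varphi_k=[\hat\delta]_{B_k},\quad\lambda_k'=\frac1{1500A_k^2},\quad\lambda_k=\frac1{1500B_k^2}.$$

Lemma 3 shows that (10) holds. From here on $k$ is so large that $\sigma_k\le1$, and $C$ denotes constants not depending on $k$. By (15) and (16),

$$R_G(\delta_n)-R_G\le4E\rho(\varphi_k)+E[\rho(\psi_0)p_k']+R_G(T)q_k+4\sigma_k,\tag{20}$$

$$\big(\rho(\psi_0)-3\rho(\varphi_k')\big)p_k'\le4\sigma_k+CkA_k^2/m.\tag{21}$$

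**Proof of Theorem 1.** *(a) implies (c).* The sequence just constructed is monotone by Lemma 2. Let $G\in\mathscr F_T$. Since $t(B)\le\rho(\psi_0)$, dominated convergence gives $Et(B)\to0$ as $B\to\infty$. By (18) and (19), both $E\rho(\varphi_k)$ and $E\rho(\varphi_k')$ tend to zero. By (21), so does $E[\rho(\psi_0)p_k']$.

Finally $q_k\to0$, because $\sigma_k\to0$, $\kappa\not\equiv0$, and $f(x)>0$ for all $x$. Thus the right side of (20) tends to zero.

*(c) implies (b).* Let $N=n+1$. Estimate $\theta_i$ by averaging $\delta_n(\,\cdot\,;X_i)$ over all orderings of the other observations, and call the resulting equivariant estimator $\Delta$. Let $\pi$ be a random ordering of a given parameter vector. By Jensen's inequality and (3), the risk of $\Delta$ at that vector is at most $NR_\pi(\delta_n)\le NR_\pi(T)$. The last quantity is the risk of $T^{(N)}$.

Fix $\theta_*\in\Theta$, and consider all estimators whose risk nowhere exceeds that of $\Delta$. They form a convex subset of the vector-valued space $L^2(P_{\theta_*}^N)$, invariant under permutations of the coordinates. The subset is closed by Fatou's lemma, since convergence in this space implies pointwise convergence. It therefore contains a unique element with least risk at $(\theta_*,\dots,\theta_*)$.

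By uniqueness, this element is admissible and equivariant. Under any prior $G$, each of its coordinates has risk at most $R_G(\delta_n)$. This proves (b), and shows that every regret bound for $\delta_n$ is inherited.

*(b) implies (a).* Choose $\theta_*$ at which $T$ has positive risk, and let $G$ be concentrated at $\theta_*$. Then $G\in\mathscr F_T$ and $R_G=0$. For large $N$ the estimator in (b) is strictly better than $T^{(N)}$ at $(\theta_*,\dots,\theta_*)$, and it is nowhere worse. ∎

**Proof of Theorem 2.** Suppose first that a rule $T\ge0$ with finite risk has $T(x)>T(x+1)$ for some $x$. Write $T(x)=t+\eta$ and $T(x+1)=t-\eta$. Lower $T(x)$ by $\alpha$ and raise $T(x+1)$ by $\alpha W(x)/t$. The risk changes by

$$P_\theta(X=x)\Big\{\alpha^2\Big(1+\frac{\theta W(x)}{t^2}\Big)-2\alpha\Big[\frac{(\theta-t)^2}t+\eta\Big(1+\frac\theta t\Big)\Big]\Big\}.\tag{22}$$

For small $\alpha>0$ this is negative at every $\theta$, so (a) holds with $d=1$. This is a case of the theorem of Karlin and Rubin [17].

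Taking $T=1\{X=0\}$, for which $\mathscr F_T=\mathscr F$, proves the second assertion. The first is also proved unless $T_0$ is nondecreasing.

In that remaining case take $d=3$ and use an estimator of the type found by Peng [9] and Hwang [11]. Put

$$H(x)=\sum_{j=1}^x\frac1{T_0(j)},\qquad Q(\mathbf x)=\sum_{i=1}^3H(x_i)H(x_i+1).$$

Let $u_i(\mathbf x)=H(x_i)/Q(\mathbf x)$ if $x_1,x_2,x_3\ge1$, and $u_i(\mathbf x)=0$ otherwise. These functions are bounded. By (5), the risk of $(T_0(X_i)-u_i)_{i\le3}$ minus that of $T_0^{(3)}$ is the expectation of

$$\sum_iu_i^2(\mathbf x)-2\sum_iT_0(x_i)\,[u_i(\mathbf x)-u_i(\mathbf x-e_i)],\tag{23}$$

where $e_i$ is the $i$-th unit vector.

If some $x_j=0$, then (23) vanishes. Otherwise write $Q_i=Q(\mathbf x-e_i)$. We have $u_i(\mathbf x-e_i)=H(x_i-1)/Q_i$, also when $x_i=1$. Since $T_0$ is nondecreasing, $Q-Q_i\le2H(x_i)/T_0(x_i)$. Hence

$$T_0(x_i)[u_i(\mathbf x)-u_i(\mathbf x-e_i)]\ge\frac1Q\Big(1-\frac{2H(x_i-1)H(x_i)}{Q_i}\Big)\ge\frac1Q\Big(1-\frac{2H(x_i)H(x_i+1)}Q\Big).$$

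The sum over $i$ is at least $1/Q$, while $\sum u_i^2\le1/Q$. So (23) is at most $-1/Q$. This proves (a), and Theorem 1 gives (b) and (c). ∎

**Proof of Theorem 3(i) and (ii).** Here $W(x)=x+1$, and constants may depend on $a$ but not on $G$. Take $d=3$ and $S=x-u_3$ from the preceding proof. Then

$$\psi_0(0)=0,\qquad x-\tfrac12\le\psi_0(x)\le x.\tag{24}$$

Since $1\le H(x)\le1+\log x$ for $x\ge1$, we have $\kappa\ge1/m$ on $\{1,\dots,m\}^3$ when $k$ is large.

We first bound the term $R_G(T)q_k$. Put $w=P(1\le X\le m)$. In each of the three families of priors, $f(0)\ge e^{-E\theta}$ is bounded below. For large $k$,

$$q_k\le P(\mathrm{Bin}(m,w)\le2)+(1-2f(0)w)^m,$$

so that $wq_k\le C/m$. As $R_G(T)=EX$, it follows that

$$R_G(T)q_k\le Cy/m+E[X1\{X>y\}]\qquad\text{for }1\le y\le m.\tag{25}$$

(i) Take $A_k=k^{1/3}$ and $B_k=2k/\log(k+2)$. These satisfy (19), and $\sigma_k\le CB_k^2/m$.

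For $G$ on $(0,a]$ we have $\delta_G\le a$, and so $f(x+1)\le af(x)/(x+1)$. Put $x_0=\lceil a\rceil+2$. By (24), $\rho(\psi_0)\ge f(x_0)$. For $B\ge x_0+1$,

$$t(B)\le\sum_{x>B-1}x^2f(x)\le f(x_0)\,\eta(B),\qquad\eta(B)=\sum_{x>B-1}\frac{x^2a^{x-x_0}x_0!}{x!}.$$

For large $k$ we have $\eta(A_k)\le1/6$ and, by Stirling's formula, $\eta(B_k)\le1/m$. Thus (17) gives

$$\rho(\varphi_k)\le\rho(\hat\delta)+1/m,\qquad\rho(\varphi_k')\le\rho(\hat\delta)+\rho(\psi_0)/6.$$

Inserting the second bound in (21), we get

$$\rho(\psi_0)p_k'\le6\rho(\hat\delta)+8\sigma_k+Ck^{5/3}/m.$$

Now (20), together with (25) for $y=B_k$, yields

$$R_G(\delta_n)-R_G\le10E\rho(\hat\delta)+CB_k^2/m.$$

By [4, Theorem 2], $E\rho(\hat\delta)\le Cm^{-1}(\log m/\log\log m)^2$. This proves (i).

(ii) Put $Y=\max(X,\delta_G(X))$. We have $Ee^{cX}=Ee^{(e^c-1)\theta}$, and $Ee^{c\delta_G(X)}\le Ee^{c\theta}$ by Jensen's inequality. So $Ee^{cY}\le C$ for some $c=c(a)>0$.

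By (24), $t(B)\le E[Y^21\{Y>B-1\}]$. Take $A_k=B_k=C_0k$, with $C_0$ so large that $E[Y^21\{Y>B_k-1\}]\le1/m$ for large $k$. Then (17), (20), (21) and (25) give

$$R_G(\delta_n)-R_G\le7E\rho(\hat\delta)+Ck^3/m.$$

By [4, Theorem 2], $E\rho(\hat\delta)\le Cm^{-1}\log^3m$. This proves (ii).

Both choices satisfy (19), so both sequences are a.o. for all priors with finite mean. The assertion about admissible estimators follows, here and in case (iii), from the argument showing that (c) implies (b). ∎

## § 3. Further Results

**1. Priors with bounded second moment.**

We now prove Theorem 3(iii). The classes $\mathscr C_B$ are too large for this purpose, so we apply Lemma 2 with other candidates. Keep the rule $\psi_0$ of (24), and put $M=\lceil m^{2/5}\rceil$. Let $\mathscr D_k$ be the class of nondecreasing rules $\varphi\ge0$ such that

$$\big|\sqrt{\varphi(x)}-\sqrt x\big|\le\sqrt{2k}\ \text{ for all }x,\qquad\varphi(x)=\psi_0(x)\ \text{ for }x>M.$$

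These classes contain $\psi_0$ and increase with $k$.

**Lemma 4.** *In the Poisson case, let $\varphi,\psi\in\mathscr D_k$. Then $|D_{\varphi\psi}|\le Ck^2M^{3/2}$. If $\int\theta^2dG\le a$, then also $ED_{\varphi\psi}^2(X)\le Ck^4M^{1/2}$.*

*Proof.* Put $g(x)=\varphi(x)-x$, so that $|g(x)|\le Ck\sqrt{1+x}$. Define

$$F_\varphi(x)=g^2(x)+2x[\varphi(x)-\varphi(x-1)].$$

Then $0\le F_\varphi(x)\le Ck^2(1+x)^{3/2}$. Also $D_{\varphi\psi}=F_\varphi-F_\psi$, and this difference vanishes for $x>M+1$. This proves the first bound, and shows that

$$D_{\varphi\psi}^2(x)\le Ck^2M^{1/2}(1+x)\,[F_\varphi(x)+F_\psi(x)].$$

By (5) and the Cauchy–Schwarz inequality,

$$E_\theta\big[X(X+1)(g(X)-g(X-1))\big]=E_\theta\big[\{(X-\theta)(X+2)-X\}\,g(X)\big]\le Ck(1+\theta)^2.$$

Hence $E_\theta[(1+X)F_\varphi(X)]\le Ck^2(1+\theta)^2$, and likewise for $\psi$. Integration over $G$ gives the second bound. ∎

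By [5, Theorem 4] there is a rule $\tilde\delta$, computed from the training block, with

$$E\rho(\tilde\delta)\le Cm^{-2/5}\log^cm$$

uniformly over the priors considered, for all large $k$. For the remaining $k$ take $\tilde\delta(x)=x$.

As in van Houwelingen [19], we may suppose that $\tilde\delta$ is nondecreasing. Indeed, applying the bound to a degenerate prior shows that, for each value of the training block, $\tilde\delta$ has finite risk at some $\theta_*$. Among the rules whose risk nowhere exceeds that of $\tilde\delta$, take the one with least risk at $\theta_*$, as in the proof of Theorem 1. It is nonnegative, and by (22) it is nondecreasing.

For $x\le M$ let $\varphi_k(x)$ be the point nearest to $\tilde\delta(x)$ in the interval

$$\Big[(\sqrt x-\sqrt{2k})_+^2,\ \min\{(\sqrt x+\sqrt{2k})^2,M\}\Big].$$

For $x>M$ let $\varphi_k(x)=\psi_0(x)$. Then $\varphi_k\in\mathscr D_k$.

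Projection on an interval increases the squared error by at most the squared distance from $\theta$ to the interval. Our interval contains $x$. Therefore

$$(\varphi_k(X)-\theta)^2\le(\tilde\delta(X)-\theta)^2+\big(2(X-\theta)^2+1\big)\Big(\frac{X+\theta}M+1\big\{|\sqrt X-\sqrt\theta|>\sqrt{2k}\big\}\Big).$$

Chernoff's bound and the inequality $y\log(y/\theta)-y+\theta\ge(\sqrt y-\sqrt\theta)^2$ show that the last event has $P_\theta$-probability at most $2e^{-2k}$. Taking expectations, and using Cauchy–Schwarz for the term containing this event, we find

$$\rho(\varphi_k)\le\rho(\tilde\delta)+C/M.\tag{26}$$

Take $\varphi_k'=\varphi_k$ and $\lambda_k'=\lambda_k=c_0k^{-2}M^{-3/2}$, with $c_0$ small. By Lemma 4, condition (10) holds and $\sigma_k\le Ck^2m^{-2/5}$. So (11) is monotone.

In either test, Lemma 4 gives $\lambda_kEZ_1^2\le Ck^2/M$. Hence, by (8), both $\rho(\psi_k')p_k$ and $\rho(\psi_0)p_k'$ are at most $\rho(\varphi_k)+Ck^3m^{-2/5}$. Combining this with (15), (26) and (25) for $y=M$, we obtain

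$$R_G(\delta_n)-R_G\le3E\rho(\tilde\delta)+Ck^3m^{-2/5}.$$

This completes the proof of Theorem 3.

**2. The case in which (a) fails.**

Condition (a) is a real restriction. If it holds, choose $z$ with $\kappa(z)>0$. Then (9) gives

$$R_G(T)-R_G\ge\kappa(z)\prod_{i=1}^df_G(z_i)>0\qquad\text{for every }G\in\mathscr F_T.$$

So (a) fails for every Bayes estimator with finite Bayes risk. An example in the Poisson case is $T(x)=\alpha x+b$ with $0<\alpha<1$ and $b>0$. For such a $T$, every a.o. sequence is worse than $T$ under some exchangeable law, for all large $n$.

The excess can nevertheless be made very small. Let $T\ge0$ be any rule with finite risk in a family (1), and put $\psi_0=T$, $m=\lfloor n/3\rfloor$ and $B=m^{1/8}$, where $n\ge3$. Compute $[\hat\delta]_B$ from $m$ observations. Use it if it beats $T$ on $m$ further observations with parameters $(1/(1500B^2),\sqrt m,0)$, and use $T$ otherwise.

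By (16) and (18), this procedure is a.o. under $\mathscr F_T$. By (6) and (7), it satisfies

$$R_\pi(\delta_n)\le R_\pi(T)+1500\,e^{-\sqrt m}$$

for every exchangeable $\pi$. By Theorem 1 and its proof, an a.o. procedure without this last term exists exactly when (a) holds.
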